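# Tackling the Weighting Skew in FL: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning, a server may weight its clients according to their losses. Ben Mansour, Carenini and Duplessis describe the effect of this choice by a one-step recursion involving the *weighting skew*. We derive their recursion from one expansion of a square, convexity, and an elementary drift bound. The argument needs neither smoothness nor the variance bound, and it gives better constants. The printed statement leaves some conditions implicit. We state them and show by examples that it fails without them.

## 1. Introduction

Federated Learning (FL) trains a model on data that remain with many clients [McMahan et al., 2017]. In each round, every client takes $E$ stochastic gradient steps from a shared model, and a server averages the results. Favoring clients with large losses can speed up training, but it can also move the limit away from the optimum $w^\star$.

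Cho et al. [2020] quantified this trade-off for client selection, building on Stich [2019] and Li et al. [2020]. Ben Mansour et al. [2022, 2023] carried the analysis over to aggregation weights. We call the 2023 paper *the source*. With $\Delta_t:=\mathbb E\|w_t-w^\star\|^2$ and the notation of Section 2.1, its main theorem reads

$$
\Delta_{t+1}\le\Big(1-\eta_t\mu\big(1+\tfrac38\bar\rho\big)\Big)\Delta_t+\eta_t^2\big(32E^2G^2+6\bar\rho L\Gamma+\sigma^2\big)+2\eta_t\Gamma(\tilde\rho-\bar\rho).\tag{1}
$$

### 1.1 The Challenges in the Existing Proof

The proofs of (1) known to us follow Cho et al. They separate each gradient from its noise, and use smoothness to bound squared gradients by loss gaps. This creates a positive multiple of the local losses, which must be absorbed into the descent term and transported to the averaged model. That step, the bound on the term $A_5$, produces the constants $\frac38$ and $6\bar\rho L\Gamma$. The source states its outcome without a derivation.

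The step can be avoided altogether. Since (1) already allows an error of order $\eta_t^2G^2$, we bound the whole quadratic term by $\eta_t^2G^2$, as in the subgradient method. Nothing is then left to absorb.

The tools are classical. Comparing local and averaged iterates through bounded subgradients goes back at least to Nedić and Ozdaglar [2009]. Rahimi and Kalogerias [2025, 2026] use such a comparison for convex FL with a fixed participation law. Smooth counterparts appear in Khaled et al. [2019, Lemma 4] and Karimireddy et al. [2020]. These works do not treat the skew. Our contribution is to obtain (1) in this way, with a reference point that may be either the current average or the last global model. The second choice lets us measure the skew only at communication rounds, as the source defines it.

## 2. Tackling the Weighting Skew: The Theoretical Side

### 2.1 Framework of Analysis & Preliminaries

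Each client $i$ in a finite set has a differentiable loss $F_i:\mathbb R^d\to\mathbb R$ with minimum value $F_i^\star$. For a probability vector $p$, let $F=\sum_ip_iF_i$ have minimizer $w^\star$ and minimum value $F^\star$. The *heterogeneity* is $\Gamma:=F^\star-\sum_ip_iF_i^\star\ge0$.

A round starts at a time $s\in\{0,E,2E,\dots\}$, when all clients hold the global model: $w_s^i=w_s$. The initial model $w_0$ is fixed. Using the history so far, the server chooses a probability vector $\alpha_s$, and we set $\alpha_t=\alpha_s$ for $s\le t<s+E$. At step $t$, client $i$ subtracts $\eta_tg_i(w_t^i)$ from its model, where $\eta_t>0$ is deterministic. The gradient $g_i(w_t^i)$ uses a fresh mini-batch and has conditional mean $\nabla F_i(w_t^i)$. After $E$ steps, the local models are replaced by their $\alpha_s$-average. Hence $w_t:=\sum_i\alpha_t^iw_t^i$ satisfies, at every step,

$$
w_{t+1}=w_t-\eta_t\sum_i\alpha_t^i\,g_i(w_t^i).\tag{2}
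$$

From now on, $s$ is the start of the round containing $t$. We keep the source's numbering of the assumptions.

**Assumption 1** ($L$-smoothness). $F_i(v)\le F_i(w)+\langle\nabla F_i(w),v-w\rangle+\frac L2\|v-w\|^2$ for all $v,w$.

**Assumption 2** ($\mu$-convexity, $\mu>0$). $F_i(v)\ge F_i(w)+\langle\nabla F_i(w),v-w\rangle+\frac\mu2\|v-w\|^2$ for all $v,w$.

**Assumption 3.** $\mathbb E\|g_i(w)-\nabla F_i(w)\|^2\le\sigma^2$.

**Assumption 4.** $\mathbb E\|g_i(w)\|^2\le G^2$, uniformly in $w$.

Assumptions 2 and 4 cannot both hold on all of $\mathbb R^d$ (see Khaled et al. [2019]). We therefore require Assumption 4 only on a convex set containing the local models. Remark 5 weakens this further.

The source's discrepancy lemma bounds the effect of earlier steps in terms of $\eta_t$, which presupposes a condition on the learning rates. We use the following one.

**Condition (S).** Either $\eta_k\le3\eta_t$ whenever $s\le k<t$, or the schedule is $\eta_t=\frac1{\mu(t+\gamma)}$ for some $\gamma>0$.

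This covers the usual hypothesis that $\eta_t$ is non-increasing with $\eta_t\le2\eta_{t+E}$ [Li et al., 2020]. It also covers the schedule in the source's corollary, for every $E$.

The *weighting skew* is

$$
\rho(t,w):=\frac{\sum_i\alpha_t^i\,(F_i(w)-F_i^\star)}{F(w)-F^\star+\Gamma}.
$$

Inequalities on $\rho$ are read with the denominator cleared. Let $\bar\rho\ge0$ and $\tilde\rho$ be constants such that, almost surely, at every communication time $s$,

$$
\rho(s,w_s)\ge\bar\rho,\qquad\rho(s,w^\star)\le\tilde\rho.
$$

The source takes the minimum and the maximum over $s$. Almost sure bounds include this choice, and keep (1) meaningful when the trajectory is random.

For random vectors $v_i$ indexed by the clients, put

$$
|v_i|_\alpha:=\Big(\mathbb E\sum_i\alpha_s^i\|v_i\|^2\Big)^{1/2}.
$$

This is an $L^2$ seminorm, so the triangle and Cauchy–Schwarz inequalities apply. Our only lemma is a form of the standard drift bound [Stich, 2019; Li et al., 2020].

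**Lemma 1.** *Under Assumptions 2 and 4 and Condition (S), with $\delta:=3(E-1)\eta_tG$,*

$$
|w_t^i-w_t|_\alpha^2+\mathbb E\|w_t-w_s\|^2=|w_t^i-w_s|_\alpha^2\le\delta^2.
$$

### 2.2 Main Theorem and Consequences

All proofs are in Appendix A.

**Theorem 2.** *Suppose that Assumptions 2 and 4 and Condition (S) hold, and fix a step $t$.*

*(a) If $\rho(t,w_t)\ge\bar\rho$ almost surely, then*

$$
\Delta_{t+1}\le\big(1-\eta_t\mu(1+\bar\rho)\big)\Delta_t+12E\,\eta_t^2G^2+2\eta_t\Gamma(\tilde\rho-\bar\rho).
$$

*(b) If $\eta_t\mu\bar\rho\le3$, then*

$$
\Delta_{t+1}\le\big(1-\eta_t\mu(1+\tfrac12\bar\rho)\big)\Delta_t+27E^2\eta_t^2G^2+2\eta_t\Gamma(\tilde\rho-\bar\rho).
$$

*In either case, inequality (1) holds.*

**Remark 3.** Case (a) is the setting of the existing argument, which applies the skew bound at the current average $w_t$. Cho et al. may do this because their $\bar\rho$ is a minimum over all points.

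The source takes the minimum only over communication times, and case (b) handles that definition. Its condition is automatic when the contraction factor in (1) is nonnegative, since then $\eta_t\mu\bar\rho\le\frac83$. Outside both cases, (1) can be false (Example 2).

The source's convergence rate follows when the contraction factors are nonnegative, which the induction requires. Write $x_+=\max(x,0)$.

**Corollary 4.** *Under Assumptions 1–4, let $\eta_t=\frac1{\mu(t+\gamma)}$ with $\gamma=\frac{4L}\mu$, and suppose that $1<1+\frac38\bar\rho\le\gamma$. Then*

$$
\mathbb E F(w_T)-F^\star\le\frac1{T+\gamma}\left[\frac{4L(32E^2G^2+\sigma^2)}{3\mu^2\bar\rho}+\frac{8L^2\Gamma}{\mu^2}+\frac{L\gamma\Delta_0}2\right]+\frac{8L\Gamma}{3\mu}\Big(\frac{\tilde\rho}{\bar\rho}-1\Big)_+.
$$

## 3. Tackling the Weighting Skew: The Limits of the Statement

### 3.1 Analysis of the Implicit Conditions

Read with no conditions beyond Assumptions 1–4, inequality (1) is false. The examples below account for the three conditions we made explicit. In all of them $d=1$, $\mu=1$, $w^\star=0$, and gradients are exact.

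**Example 1 (one weight vector per round).** The source's text defines $w_t$ between aggregations using $p$, whereas its proof needs both (2) and $w_t=\sum_i\alpha_t^iw_t^i$. We followed the proof, because the other reading fails.

Take $F_1=\frac12(w-1)^2$, $F_2=\frac12(w+1)^2$, $p=(\frac12,\frac12)$, $E=2$, $\eta_t=\frac1{t+4}$ and $w_0=1$. Always aggregate with $\alpha=(1,0)$. Every global model equals $1$, so $\bar\rho=0$. Also $\tilde\rho=1$, $\Gamma=\frac12$, and $G=2$ on $[-1,1]$.

At the second step $t$ of a round, the $p$-average is $w_t=1-\eta_{t-1}$, while $w_{t+1}=1$. Then (1) would give $1\le(1-\eta_t)^3+512\eta_t^2+\eta_t$, which is false for large $t$.

**Example 2 (the alternative (a) or (b)).** Take

$$
F_1=\tfrac12(w-2)^2,\qquad F_2=(w+1)^2,\qquad F_3=\tfrac12w^2,\qquad p=(\varepsilon,\varepsilon,1-2\varepsilon),
$$

with $E=2$, $\eta_t=\frac1{t+8}$ and $w_0=0$. Here $L=2$, $\Gamma=3\varepsilon$, and $G=6$ on $[-1,2]$.

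Two steps of sizes $a,b$ from $0$ bring the first two clients to $2(a+b-ab)$ and $-2(a+b-2ab)$. In each round choose $\alpha_s$ proportional to $(a+b-2ab,\ a+b-ab,\ 0)$, so that every global model is $0$. Since $\Gamma\rho(s,0)=2\alpha_s^1+\alpha_s^2$, the extremal choices of $\bar\rho$ and $\tilde\rho$ satisfy $\bar\rho\Gamma,\tilde\rho\Gamma\in[1,2]$.

The average $w_1=2\eta_0(\alpha_0^1-\alpha_0^2)$ is nonzero and independent of $\varepsilon$. As $\varepsilon\to0$ we have $\bar\rho\to\infty$, and the right side of (1) at $t=1$ tends to $-\infty$.

**Example 3 (a condition on the learning rates).** Keep only $F_1$ and $F_2$ from Example 2, with $\alpha=p=(\frac12,\frac12)$, so that $\rho\equiv1$. Let $E=3$, $w_0=0$, $\eta_0=\frac12$ and $\eta_1=1$. After two steps both clients are at their own minimizers, so $w_2=w_3=\frac12$. Then (1) would give $\frac{11}{32}\eta_2\le O(\eta_2^2)$, which is false for small $\eta_2$.

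### 3.2 Discussion & Final Remarks

The recursion (1) is a consequence of strong convexity and bounded gradients. Its proof does not need the inequality $\|\nabla F_i\|^2\le2L(F_i-F_i^\star)$, the separation of the noise, or the estimate of $A_5$. Removing them also removes the terms $\sigma^2$ and $6\bar\rho L\Gamma$. In the setting of the existing argument, it further improves $\frac38\bar\rho$ to $\bar\rho$ and $32E^2$ to $12E$.

## Appendix A. Proof of the Main Theorem & its Corollary

The weights are fixed before the mini-batches of the round are drawn. Conditioning on the past, Assumption 4 and Jensen's inequality therefore give, for $s\le k\le t$,

$$
|\nabla F_i(w_k^i)|_\alpha\le|g_i(w_k^i)|_\alpha\le G,\qquad|\nabla F_i(w_k)|_\alpha\le G.\tag{3}
$$

**Proof (Lemma 1).** The equality is the bias–variance identity, since $w_t$ is the $\alpha_s$-mean of the $w_t^i$. If $\eta_k\le3\eta_t$ for $s\le k<t$, the triangle inequality gives

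$$
|w_t^i-w_s|_\alpha\le G\sum_{k=s}^{t-1}\eta_k\le\delta.
$$

Otherwise the schedule is $\frac1{\mu(t+\gamma)}$ and $t+\gamma>3(s+\gamma)$, that is, $2(t+\gamma)<3(t-s)$. Strong convexity gives $\mu\|v-w\|\le\|\nabla F_i(v)-\nabla F_i(w)\|$, so by (3),

$$
|w_t^i-w_s|_\alpha\le2G/\mu=2(t+\gamma)\eta_tG\le\delta.\qquad\blacksquare
$$

**Proof (Main Theorem).** Let $u=t$ in case (a) and $u=s$ in case (b). Since $\alpha_t=\alpha_s$, in both cases $\rho(t,w_u)\ge\bar\rho$ and $\rho(t,w^\star)\le\tilde\rho$. Write $h_i=\nabla F_i(w_t^i)$.

Expand $\|w_{t+1}-w^\star\|^2$ using (2). By unbiasedness, Jensen's inequality and (3),

$$
\Delta_{t+1}\le\Delta_t-2\eta_t\,\mathbb E\sum_i\alpha_t^i\langle h_i,w_t-w^\star\rangle+\eta_t^2G^2.\tag{4}
$$

Assumption 2 gives

$$
\begin{aligned}
F_i(w^\star)&\ge F_i(w_t^i)+\langle h_i,w^\star-w_t^i\rangle+\tfrac\mu2\|w_t^i-w^\star\|^2,\\
F_i(w_t^i)&\ge F_i(w_u)+\langle\nabla F_i(w_u),w_t^i-w_u\rangle.
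\end{aligned}
$$

Adding these and rearranging,

$$
\langle h_i,w_t-w^\star\rangle\ge\big[F_i(w_u)-F_i(w^\star)\big]+\tfrac\mu2\|w_t^i-w^\star\|^2+\langle h_i,w_t-w_t^i\rangle+\langle\nabla F_i(w_u),w_t^i-w_u\rangle.\tag{5}
$$

Apply $\mathbb E\sum_i\alpha_t^i$ to (5). Each of the last two terms contributes at least $-G\delta$, by Cauchy–Schwarz, (3) and Lemma 1. The square contributes at least $\frac\mu2\Delta_t$, by Jensen's inequality. For the bracket, the two skew bounds and the strong convexity of $F$ give

$$
\sum_i\alpha_t^i\big[F_i(w_u)-F_i(w^\star)\big]\ge\bar\rho\big(F(w_u)-F^\star+\Gamma\big)-\tilde\rho\,\Gamma\ge\tfrac{\mu\bar\rho}2\|w_u-w^\star\|^2-\Gamma(\tilde\rho-\bar\rho).
$$

Substitute into (4). Since $\eta_t^2G^2+4\eta_tG\delta\le12E\eta_t^2G^2$, we obtain

$$
\Delta_{t+1}\le(1-\eta_t\mu)\Delta_t-\eta_t\mu\bar\rho\,\Delta_u+12E\eta_t^2G^2+2\eta_t\Gamma(\tilde\rho-\bar\rho).
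$$

For $u=t$, this is (a). For $u=s$, Lemma 1 gives $\Delta_t\le2\Delta_s+2\delta^2$, so

$$
-\eta_t\mu\bar\rho\,\Delta_s\le-\tfrac12\eta_t\mu\bar\rho\,\Delta_t+3\delta^2.
$$

Now (b) follows from $12E+27(E-1)^2\le27E^2$. Both bounds imply (1) term by term, because $\bar\rho,\Gamma\ge0$. $\blacksquare$

**Remark 5.** One may read Assumption 4 as bounding only the gradients actually computed, so that $|g_i(w_k^i)|_\alpha\le G$. Lemma 1 and case (b) are then unchanged, because $w_s=w_s^i$. In case (a), Assumption 1 bounds the sum of the last two terms of (5) below by $-L\|w_t^i-w_t\|^2$. The error term becomes $\eta_t^2G^2+2\eta_tL\delta^2$, which is at most $18E^2\eta_t^2G^2$ when $\eta_t\le1/L$. Thus (1) also holds under this reading, on a range that includes the rates $\eta_t\le1/(4L)$ of the existing argument.

**Proof (Corollary).** We use the standard induction, as in Li et al. [2020] and Cho et al. [2020]. Put

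$$
B=1+\tfrac38\bar\rho,\qquad C=32E^2G^2+6\bar\rho L\Gamma+\sigma^2,\qquad\beta=\frac{2\Gamma(\tilde\rho-\bar\rho)_+}{\mu B},\qquad\psi=\gamma\Delta_0+\frac C{\mu^2(B-1)}.
$$

Since $B\le\gamma$, case (b) applies at every step. With $n=t+\gamma$, inequality (1) gives

$$
\Delta_{t+1}-\beta\le\Big(1-\frac Bn\Big)(\Delta_t-\beta)+\frac{(B-1)\psi}{n^2}.
$$

The bound $\Delta_t-\beta\le\psi/n$ holds at $t=0$. If it holds at $t$, then $1-B/n\ge0$ yields

$$
\Delta_{t+1}-\beta\le\frac{(n-1)\psi}{n^2}\le\frac{\psi}{n+1}.
$$

Finally, Assumption 1 gives $\mathbb EF(w_T)-F^\star\le\frac L2\Delta_T\le\frac L2\big(\frac\psi{T+\gamma}+\beta\big)$. Substituting $\psi$ and $\beta$, and using $B\ge\frac38\bar\rho$ in the latter, gives the stated bound. $\blacksquare$
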